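\documentclass[leqno, 12pt]{article}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\TRUE}{\mathit{TRUE}}
\newcommand{\BEL}{\mathit{BEL}}
\newcommand{\Up}{\mathit{Up}}
\newcommand{\Max}{\mathit{Max}}
\newcommand{\Num}{\mathrm{Num}}
\newcommand{\Cell}{\mathrm{Cell}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{Maximal logics of proof and knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lewitzka [Ann. Pure Appl. Logic 2019] studies 29 classical modal systems of proof, belief and knowledge. In each of them, the map $\varphi\mapsto\square\varphi$ preserves and reflects derivability from premises in intuitionistic propositional logic IPC. We determine how far the systems can be strengthened by further schemes without losing this embedding. The S5-style logic $L5$ cannot be strengthened at all. Three of the systems have exactly two maximal strengthenings, and one has exactly four. Each of the remaining 24, among them $L4$ and $EL5$, has continuum many. Over each of these 24 systems it is $\Pi^0_1$-complete whether a new axiom preserves the embedding, and some single axiom preserves it although no decidable extension with that axiom does. We also construct a decidable, finitely axiomatized, maximal strengthening of $L4$ which is incompatible with $L5$, and we show that $EL5^*$ is maximal for the corresponding embedding of Intuitionistic Epistemic Logic.
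\end{abstract}

\section{Introduction}

In \cite{amalgam, epi, rpk}, Lewitzka developed a hierarchy of classical modal logics in which $\square\varphi$ says that $\varphi$ has an actual proof. It consists of $L\subseteq L3\subseteq L4\subseteq L5$, of 24 extensions of $L3$--$L5$ by an operator $K$ for belief or knowledge, and of one further system $EL5^*$. Each of these 29 systems $\Lambda$ contains a copy of IPC: for propositional formulas $\Phi\cup\{\varphi\}$,
\begin{equation}\label{emb}
\Phi\vdash_{IPC}\varphi\ \Leftrightarrow\ \square\Phi\vdash_\Lambda\square\varphi,
\end{equation}
where $\square\Phi=\{\square\psi\mid\psi\in\Phi\}$. The last theorem of \cite{rpk} extends this to the Intuitionistic Epistemic Logic IEL of Artemov and Protopopescu \cite{artpro}. For $\Lambda=EL5^*$ and $\square$-free formulas,
\begin{equation}\label{embiel}
\Phi\vdash_{IEL}\varphi\ \Leftrightarrow\ \square\Phi\vdash_\Lambda\square\varphi.
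\end{equation}
It is argued in \cite{rpk}, by means of an extended BHK interpretation, that $L$, $L3$ and $L4$ omit valid principles of proof, whereas $L5$ is adequate and complete.

In this paper we ask how far \eqref{emb} and \eqref{embiel} can be improved by making $\Lambda$ stronger. An \emph{extension} of a system $\cL$ is a set of formulas of its language which contains its theorems and is closed under substitution and Modus Ponens. We call an extension $\Lambda$ \emph{faithful} if it satisfies \eqref{emb}, and \emph{weakly faithful} if it satisfies \eqref{emb} for $\Phi=\varnothing$. The least extension of $\cL$ containing $\Gamma$ is denoted by $\cL+\Gamma$. Since the systems allow necessitation of axioms, adding $\Gamma$ as \emph{axioms} yields $\cL\oplus\Gamma:=\cL+\square\Gamma$.

For G\"odel's translation, the corresponding question has a well-known answer. By the results of Blok and Esakia, the translation embeds IPC into a normal extension of S4 iff that extension is contained in Grzegorczyk's logic (see \cite[Chapter 9]{chazak}). So there is one strongest choice, and it is decidable whether a proposed axiom may be added. Lewitzka's hierarchy turns out to split into two parts. Five of its systems behave much like S4.

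\begin{theorem}\label{main1}
\noindent
\begin{enumerate}
\item[(a)] $L5$ has no proper faithful extension. No proper extension of $EL5^*$ satisfies \eqref{embiel}.
\item[(b)] $E6L3$, $E6L4$ and $E6L5$ have the same theorems. They have exactly two maximal faithful extensions, obtained by adding the theorem scheme $K\varphi\leftrightarrow\square\varphi$ or $K\varphi\leftrightarrow\square\neg\neg\varphi$.
\item[(c)] $E6L5^-$ has exactly four maximal faithful extensions: those of (b), and those obtained by adding the theorem scheme $K\varphi\leftrightarrow\varphi$ or $K\varphi$.
\item[(d)] If $\cL$ is one of $L5$, $E6L3$, $E6L4$, $E6L5$, $E6L5^-$, then it is decidable whether $\cL+\varphi$ is faithful.
\end{enumerate}
\end{theorem}

The other systems behave like arithmetic, with faithfulness in the role of consistency.

\begin{theorem}\label{main2}
Let $\cL$ be any of the remaining 24 systems, $EL5^*$ included.
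\begin{enumerate}
\item[(a)] There are $2^{\aleph_0}$ faithful extensions $\cL\oplus\Gamma$ no two of which have a common weakly faithful extension. Hence $\cL$ has exactly $2^{\aleph_0}$ maximal faithful extensions, and exactly $2^{\aleph_0}$ maximal weakly faithful ones.
\item[(b)] The set of formulas $\alpha$ for which $\cL\oplus\alpha$ is faithful is $\Pi^0_1$-complete. The same holds for weak faithfulness.
\item[(c)] There is a formula $\alpha$ such that $\cL\oplus\alpha$ is faithful and all its weakly faithful extensions are undecidable. None of its maximal faithful or maximal weakly faithful extensions is recursively enumerable.
\end{enumerate}
\end{theorem}

Theorem \ref{main1}(a) gives the completeness claim for $L5$ a meaning that does not depend on a chosen semantics: every further scheme makes some intuitionistically invalid inference derivable under $\square$. By Theorem \ref{main2}, however, continuum many extensions of $L4$ are complete in that sense. Even decidability and finite axiomatizability do not single out $L5$ among them (Theorem \ref{rival}).

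The closest earlier work we know concerns Novikov's problem on new intuitionistic connectives. A maximal conservative extension of IPC in an enriched language is called \emph{Novikov complete}. For one additional constant, Yashin classified these extensions and proved that conservativity is decidable \cite{yas1}. For several constants, he constructed families of Novikov complete logics \cite{yas2} and proved that conservativity is undecidable \cite{yas3}. Continuum families for a freely chosen unary connective go back to Skvortsov \cite{skv} and Yashin. In our setting, the connectives must obey prescribed axioms, and over $L4$ and $EL5^*$ these axioms leave no room for constants: a formula without variables always denotes the top or the bottom element. The main step towards Theorem \ref{main2} is a construction of models in which suitable constants can be recovered from \emph{every} refutation of one fixed propositional formula. We combine it with a simulation of counter machines on Rieger--Nishimura ladders, a technique due to Shehtman \cite{she} and developed by Chagrov (see \cite[Chapters 16 and 17]{chazak}). The extensions of $L5$ studied in \cite{inter} are of a different nature, since they replace IPC by a stronger intermediate logic.

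\section{An informal view of the constructions}

The propositions of a model form a Heyting algebra, and an ultrafilter selects the classically true ones. Faithfulness amounts to the requirement that the algebra of every finite rooted Kripke frame occurs inside some model. In $L5$, the algebra determines the proof predicate. A new principle could therefore only restrict the position of the classical world. But if we place two copies of a frame above a new root, then the classical world misses one of them, and that copy can be used to imitate any position we like. In $E6L5^-$ there is one more parameter, the filter of believed propositions. A Ramsey-type argument reduces it to four cases.

In $L4$, the algebra no longer determines the proof predicate. Suppose that a frame has a region $P$, not containing the classical world, in which $\square\varphi$ and $\varphi$ agree. The model then validates
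\begin{equation}\label{opt}
\Diamond\square(\varphi\vee\neg\varphi),
\end{equation}
which says that every question can possibly be settled. In $L5$, this principle would imply that every question is actually settled.

No formula without variables denotes such a region. It can nevertheless be defined from any proposition which is undecided at the root. We shall put an arbitrary finite frame at the place of $P$, which secures faithfulness, and attach below it a frame $G$ that records computations of a machine. The frame $G$ is too thin to refute a certain non-theorem $\rho$ of IPC. So every refutation of $\rho$ involves a proposition undecided in $P$, and from that proposition we can define the relevant parts of $G$. Our axioms then say: either $\rho$ is proved, or the structure so defined obeys the machine. For $EL5^*$, the operator $K$ does the work of $\square$.

\section{Axiomatization and algebraic semantics}

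Formulas are built from countably many variables by $\wedge,\vee,\rightarrow,\bot,\square$ and, in the epistemic systems, $K$. A formula is \emph{propositional} if it contains neither $\square$ nor $K$. We put $\Diamond\varphi:=\neg\square\neg\varphi$ and $(\varphi\equiv\psi):=\square(\varphi\leftrightarrow\psi)$. Every system has the substitution instances of theorems of IPC among its axioms. Its further axioms come from this list:

\medskip
\noindent
\begin{tabular}{@{}llll@{}}
(A1) & $\square(\varphi\vee\psi)\rightarrow(\square\varphi\vee\square\psi)$ & (IntRe) & $K\varphi\rightarrow\neg\neg\varphi$\\
(A2) & $\square\varphi\rightarrow\varphi$ & (IntCo) & $\varphi\rightarrow K\varphi$\\
(A3) & $\square(\varphi\rightarrow\psi)\rightarrow\square(\square\varphi\rightarrow\square\psi)$ & (E4) & $K\varphi\rightarrow KK\varphi$\\
(A4) & $\square\varphi\rightarrow\square\square\varphi$ & (E5) & $\neg K\varphi\rightarrow K\neg K\varphi$\\
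(A5) & $\neg\square\varphi\rightarrow\square\neg\square\varphi$ & (PNB) & $K\varphi\rightarrow\square K\varphi$\\
(KBel) & $K(\varphi\rightarrow\psi)\rightarrow(K\varphi\rightarrow K\psi)$ & (NNB) & $\neg K\varphi\rightarrow\square\neg K\varphi$\\
(CoRe) & $\square\varphi\rightarrow\square K\varphi$ & &
\end{tabular}
\medskip

\noindent The theorems are derived by Modus Ponens from the axioms, the formulas $\square\alpha$ with $\alpha$ an axiom, and the formulas $\varphi\vee\neg\varphi$.
\begin{itemize}
\item $L3$, $L4$ and $L5$ have the axioms (A1)--(A3), (A1)--(A4) and (A1)--(A5), respectively. $L$ has (A1), (A2) and the axiom $\square(\varphi\rightarrow\psi)\rightarrow(\square(\psi\rightarrow\chi)\rightarrow\square(\varphi\rightarrow\chi))$, and the additional theorem scheme $(\varphi\equiv\psi)\rightarrow(\chi[x:=\varphi]\equiv\chi[x:=\psi])$.
\item For $n=3,4,5$, the system $ELn^-$ adds the axioms (KBel) and (CoRe) to $Ln$. From it, $E4Ln^-$ results by adding (E4), $E5Ln^-$ by adding (E4) and (E5), and $E6Ln^-$ by adding (PNB) and (NNB). These are the twelve systems of belief.
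\item The twelve systems of knowledge, written without the superscript, have (IntRe) as well.
\item $EL5^*$ adds the axioms (KBel), (IntRe) and (IntCo) to $L5$.
\end{itemize}
IEL is IPC with (KBel), (IntRe) and (IntCo), in the $\square$-free language. For an extension $\Lambda$, we write $\Phi\vdash_\Lambda\varphi$ if $\varphi$ follows from $\Phi\cup\Lambda$ by Modus Ponens.

We use the same symbols for connectives and for algebraic operations, and we write $0,1$ for the bounds of a Heyting algebra. An element $a$ is \emph{dense} if $\neg a=0$. An algebra has the \emph{Disjunction Property} (DP) if $0\neq1$ and $a\vee b=1$ implies $a=1$ or $b=1$. Recall that the ultrafilters are the preimages of $1$ under homomorphisms onto $\mathbf{2}=\{0,1\}$. In particular, they contain all dense elements. The model definitions of \cite{amalgam, rpk} can be summarized as follows.

\begin{definition}
An $\cL$-model is a Heyting algebra with an ultrafilter $\TRUE$ and an operation $\square$ (and $K$, if $\cL$ is epistemic) such that every axiom of $\cL$ has the value $1$ under every assignment, and
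\[
\square a\in\TRUE\ \Leftrightarrow\ a=1 .
\]
A formula $\varphi$ is true under an assignment $v$ if $v(\varphi)\in\TRUE$, and valid if it is true under all assignments. For an extension $\Lambda$ of $\cL$, a $\Lambda$-model is an $\cL$-model in which all members of $\Lambda$ are valid.
\end{definition}

\begin{theorem}[\cite{amalgam}, {\cite[Sections 3 and 6]{rpk}}]\label{compl}
For each of the 29 systems, $\Phi\vdash_\cL\varphi$ iff $\varphi$ is true in every $\cL$-model under every assignment that makes $\Phi$ true.
\end{theorem}

We shall use the following descriptions of models, which are easy consequences of the definition (cf.\ \cite{rpk}). Every model has DP. In the presence of (A4) and (A5), $\square$ is \emph{two-valued}: $\square1=1$, and $\square a=0$ for $a\neq1$. Conversely, any algebra with DP, any ultrafilter and the two-valued $\square$ form an $L5$-model. The $EL5^*$-models are the $L5$-models with an operation $K$ such that
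\begin{equation}\label{iel}
K(a\wedge b)=Ka\wedge Kb,\qquad a\le Ka,\qquad K0=0.
\end{equation}
Note that \eqref{iel} implies $Ka\wedge\neg a\le K(a\wedge\neg a)=0$. We call a Heyting algebra with \eqref{iel} an \emph{IEL-algebra}. In the presence of (PNB) and (NNB), $K$ takes only the values $0$ and $1$, and $\BEL=\{a\mid Ka=1\}$ is a filter, possibly improper. Conversely, every filter turns an $L5$-model into an $E6L5^-$-model.

A subalgebra of a model, with the restriction of $\TRUE$, is called a \emph{submodel}. Submodels of $\Lambda$-models are $\Lambda$-models.

\begin{lemma}\label{extcompl}
Theorem \ref{compl} holds for every extension $\Lambda$ and its models.
\end{lemma}

\begin{proof}
Soundness is clear. If $\Phi\nvdash_\Lambda\varphi$, then some assignment $v$ in an $\cL$-model makes $\Phi\cup\Lambda$ true and $\varphi$ false. The values of all formulas under $v$ form a submodel. Every assignment in that submodel is the composition of $v$ with a substitution. So $\Lambda$ is valid there.
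\end{proof}

By a \emph{condition} we mean a Boolean combination of equations between terms. If we replace each equation $\varphi=\psi$ by $\varphi\equiv\psi$ and read the Boolean connectives as connectives of the object language, we obtain a formula which is true under an assignment iff the condition holds. We say that this formula \emph{expresses} the condition.

For a poset $W$, let $\Up(W)$ be the Heyting algebra of its upper sets, $\Max(W)$ the set of its maximal points, and ${\uparrow}w=\{u\mid w\le u\}$. We say that $w$ \emph{sees} $u$ if $w\le u$. The finite algebras with DP are, up to isomorphism, the algebras $\Up(P)$ with $P$ finite and rooted. A map $h\colon W\to P$ is a \emph{p-morphism} if $h[{\uparrow}w]={\uparrow}h(w)$ for all $w$. If it is surjective, then $h^{-1}$ embeds $\Up(P)$ into $\Up(W)$. The next lemma uses Jankov's diagram method \cite{jan}.

\begin{lemma}\label{crit}
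An extension $\Lambda$ is faithful iff every finite Heyting algebra with DP embeds, as a Heyting algebra, into a $\Lambda$-model. If an extension $\Lambda$ of $EL5^*$ satisfies \eqref{embiel}, then every finite IEL-algebra with DP embeds, as an IEL-algebra, into a $\Lambda$-model.
\end{lemma}

\begin{proof}
Let $\Lambda$ be faithful and let $A$ be finite with DP. Then $A$ has a greatest element $s<1$. Take variables $x_a$ for $a\in A$. Let $\Phi$ consist of $\neg x_0$ and all $x_{a*b}\leftrightarrow(x_a*x_b)$ with $*\in\{\wedge,\vee,\rightarrow\}$. The assignment $x_a\mapsto a$ shows that $\Phi\nvdash_{IPC}x_s$. Hence an assignment $v$ in some $\Lambda$-model makes $\square\Phi$ true and $\square x_s$ false. The map $h(a)=v(x_a)$ is a homomorphism with $h(s)\neq1$. If $a\nleq b$, then $(a\rightarrow b)\le s$, and so $h(a)\nleq h(b)$. Thus $h$ is injective. For IEL-algebras, add the formulas $x_{Ka}\leftrightarrow Kx_a$ to $\Phi$.

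Conversely, assume that the embeddings exist. The left-to-right implication of \eqref{emb} always holds, by Lemma \ref{extcompl}. For the other one we may assume that $\Phi$ is finite. If $\Phi\nvdash_{IPC}\varphi$, then some assignment in a finite algebra with DP gives the value $1$ to all of $\Phi$ but not to $\varphi$. Embedding that algebra into a $\Lambda$-model shows that $\square\Phi\nvdash_\Lambda\square\varphi$.
\end{proof}

Since derivations are finite, the union of a chain of faithful extensions is faithful. So every faithful extension lies in a maximal one. Since IPC is decidable, the set of all $\varphi$ for which $\Lambda+\varphi$ is \emph{not} faithful is recursively enumerable whenever $\Lambda$ is. Both observations also apply to weak faithfulness.

\section{Systems with finitely many maximal extensions}

Let $\cB_1,\dots,\cB_4$ be the extensions $E6L5^-+\varphi$ where $\varphi$ is, respectively,
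\[
Kx\leftrightarrow\square x,\qquad Kx\leftrightarrow\square\neg\neg x,\qquad Kx\leftrightarrow x,\qquad Kx .
\]
Their models are the $E6L5^-$-models in which $\BEL$ is, respectively, $\{1\}$, the set of dense elements, $\TRUE$, and the whole algebra.

\begin{lemma}\label{fmp}
Let $\Lambda$ be one of $L5$, $EL5^*$, $\cB_1,\dots,\cB_4$. Every $\varphi\notin\Lambda$ fails in a finite $\Lambda$-model whose size has a bound computable from $\varphi$. In particular, $\Lambda$ is decidable.
\end{lemma}

\begin{proof}
We use the sublattice method of McKinsey and Tarski \cite{mt}. Let $\varphi$ be false under $v$ in a $\Lambda$-model. Let $D$ be the bounded sublattice generated by the elements $v(\psi)$ and $\neg v(\psi)$, for subformulas $\psi$ of $\varphi$. It is a finite Heyting algebra with DP, of computably bounded size. Its implication agrees with the original one whenever the original value lies in $D$.

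Put $U=\TRUE\cap D$. For every $a\in D\smallsetminus U$ there is a $b\in U$ with $a\wedge b=0$. Indeed, this holds for the generators, and it passes to meets and joins. So $U$ is an ultrafilter of $D$. We give $D$ the two-valued $\square$.

For $EL5^*$, let the new value of $Ka$ be the greatest element of $D$ below the old value. This operation satisfies \eqref{iel}, and it agrees with the old one whenever the old value lies in $D$. For $\cB_i$, give $D$ the filter prescribed by $\cB_i$. An element $v(\psi)$ belongs to the new filter iff it belonged to the old one; for $\cB_2$ this is because $\neg v(\psi)\in D$. In every case, all subformulas of $\varphi$ keep their values.
\end{proof}

For a Heyting algebra $B$, let $B^+$ result from $B$ by adding a new top element $1^+$. In $B^+$ we have $(a\rightarrow b)=1^+$ if $a\le b$, and $(1^+\rightarrow b)=b$. All other implications are as in $B$. Consequently, if $A$ has DP and $j\colon A\to B$ is an embedding, then we get an embedding $j^+\colon A\to B^+$ by changing the image of $1$ to $1^+$. If $B$ is a non-trivial IEL-algebra, we make $B^+$ an IEL-algebra by putting $K1^+=1^+$ and changing every value $Kb=1$ to $1^+$. If $j$ preserves $K$, then so does $j^+$.

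\begin{lemma}\label{double}
Let $A_1,\dots,A_k$ be finite Heyting algebras with DP, with ultrafilters $U_1,\dots,U_k$, and let
\[
C=(A_1\times A_1\times\dots\times A_k\times A_k)^+ .
\]
For every ultrafilter $U$ of $C$ and every $i$, there is an embedding $A_i\to C$ under which the preimage of $U$ is $U_i$. The same holds for IEL-algebras.
\end{lemma}

\begin{proof}
Let $\varepsilon_l$ be the tuple with $1$ in coordinate $l$ and $0$ elsewhere. The join of these tuples is dense in $C$, so $\varepsilon_l\in U$ for some $l$. Choose a coordinate $l'\neq l$ whose factor is $A_i$. Let $u\colon A_i\to\mathbf{2}$ be the homomorphism given by $U_i$. Let $j(a)$ be the tuple with $a$ in coordinate $l'$ and $u(a)$ in all other coordinates. Then $j$ is an embedding into the product. In the case of IEL-algebras it preserves $K$, because $a\le Ka\le\neg\neg a$ gives $u(Ka)=u(a)=Ku(a)$. If $a\in U_i$, then $j^+(a)\ge\varepsilon_l$. Otherwise $j^+(a)\wedge\varepsilon_l=0$. So $j^+$ is as required.
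\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}(a)]
Let $\Lambda$ be a faithful extension of $L5$, and let $\varphi\notin L5$. By Lemma \ref{fmp}, $\varphi$ fails in a finite $L5$-model $A$. By Lemma \ref{crit}, $(A\times A)^+$ embeds into a $\Lambda$-model $\cM$. We apply Lemma \ref{double} to the preimage of the ultrafilter of $\cM$ and obtain a Heyting embedding $A\to\cM$ that preserves and reflects membership in $\TRUE$. It also preserves $\square$, which is two-valued on both sides. So $A$ is isomorphic to a submodel of $\cM$, and $\varphi\notin\Lambda$. For $EL5^*$ and \eqref{embiel}, use the versions of the same lemmas for IEL-algebras.
\end{proof}

To deal with the filter $\BEL$, we need a combinatorial fact.

\begin{lemma}\label{ramsey}
For every finite rooted poset $P$ there is a finite rooted poset $Q$ with the following property. For each $t\in\Max(Q)$ and each upper set $Z\subseteq Q$, there is a surjective p-morphism $h\colon Q\to P$ such that $h[Z]$ is one of
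\[
P,\qquad\Max(P),\qquad\{h(t)\},\qquad\varnothing .
\]
\end{lemma}

\begin{proof}
Let $k=|\Max(P)|$. Form $P_1$ from $P$ by putting a new copy of $P$, called a \emph{top copy}, above each maximal point. Collapsing each top copy to the point on which it stands gives a surjective p-morphism $\pi\colon P_1\to P$. Let $Q$ consist of $k+1$ disjoint copies of $P_1$, called \emph{branches}, above a new root. In each of the following cases, $h$ sends the root of $Q$ to the root of $P$.

If $Z$ contains a whole top copy, map every top copy identically onto $P$, and map all other points to the root. Then $h[Z]=P$.

Suppose that $Z$ contains no whole top copy. Being an upper set, $Z$ then lies in the union of the top copies. If some branch is disjoint from $Z\cup\{t\}$, map it onto $P$ by $\pi$, and map all other branches to one maximal point. Then $h[Z]\subseteq\{h(t)\}$. If there is no such branch, then at least $k$ branches meet $Z$. Map $k$ of these constantly to the $k$ different maximal points of $P$, and map the remaining branch by $\pi$. Then $h[Z]=\Max(P)$.
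\end{proof}

\begin{lemma}\label{collapse}
Every $E6L3$-model is an $E6L5$-model.
\end{lemma}

\begin{proof}
From $K1=1$ and (PNB) we get $\square1=1$. Then (A3) gives $\square a=\square(1\rightarrow a)\le\square(\square1\rightarrow\square a)=\square\square a$. If $b$ is not dense, then $Kb\le\neg\neg b\neq1$, so $Kb=0$ and $\square b\le\square Kb\le Kb=0$. Now let $a\neq1$. Then $\square a\notin\TRUE$, so $\square a$ is not dense. Hence $\square a\le\square\square a=0$. Thus $\square$ is two-valued.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}(b)--(d)]
Every finite algebra with DP carries a $\cB_i$-model, so each $\cB_i$ is faithful. On the five-element algebra $(\mathbf{2}\times\mathbf{2})^+$, the four prescribed filters have $1$, $2$, $3$ and $5$ elements. Hence the $\cB_i$ are pairwise incomparable. For (c), it remains to show that every faithful extension $\Lambda$ of $E6L5^-$ lies in some $\cB_i$.

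Suppose not. By Lemma \ref{fmp}, for each $i$ there is a finite $\cB_i$-model $A_i$ which is not a $\Lambda$-model. Write the algebra $C$ of Lemma \ref{double} as $\Up(P)$, and choose $Q$ by Lemma \ref{ramsey}. The algebra $\Up(Q)$ embeds into a $\Lambda$-model. Since $\square$ and $K$ take only the values $0$ and $1$, every Heyting subalgebra of that model is a submodel. So $\Up(Q)$ carries a $\Lambda$-model. As $Q$ is finite, it has $\TRUE=\{a\mid t\in a\}$ and $\BEL=\{a\mid Z\subseteq a\}$ for a maximal point $t$ and an upper set $Z$.

Take $h$ as in Lemma \ref{ramsey}. Through the embedding $h^{-1}$, the algebra $\Up(P)$ becomes a $\Lambda$-model with $\TRUE=\{a\mid h(t)\in a\}$ and $\BEL=\{a\mid h[Z]\subseteq a\}$. By the choice of $h$, this is a $\cB_i$-model for some $i$. Lemma \ref{double} gives a Heyting embedding of $A_i$ into it which respects $\TRUE$. Such an embedding also respects each of the four prescribed filters. Hence $A_i$ is a $\Lambda$-model, a contradiction. This proves (c).

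By Lemma \ref{collapse} and Theorem \ref{compl}, the three systems in (b) have the same theorems. The inequality $Ka\le\neg\neg a$ holds in all models of $\cB_1$ and $\cB_2$, and it fails in the five-element models of $\cB_3$ and $\cB_4$ considered above. So exactly $\cB_1$ and $\cB_2$ contain $E6L5$, and (b) follows from (c).

Finally, $\cL+\varphi$ is faithful iff $\varphi$ belongs to one of the maximal faithful extensions of $\cL$. For the five systems in (d), this is decidable by Lemma \ref{fmp}.
\end{proof}

\section{A rival of $L5$}

The following construction gives $L4$-models whose proof predicate need not be two-valued.

\begin{lemma}\label{boxe}
Let $A$ be a Heyting algebra with DP, let $\TRUE$ be an ultrafilter, and let $e\notin\TRUE$. Put $\square1=1$, and $\square a=a\wedge e$ for $a\neq1$. The result is an $L4$-model. With $Ka=1$ for all $a$, it is a model of each of the eight systems of belief with $n\in\{3,4\}$.
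\end{lemma}

\begin{proof}
The operation $\square$ is monotone and idempotent, $a\wedge e\le\square a\le a$, and $\square a\in\TRUE$ iff $a=1$. By DP, it preserves binary joins. It remains to check (A3). If $a\le b$, then $\square(\square a\rightarrow\square b)=1$. Otherwise $\square(a\rightarrow b)=(a\rightarrow b)\wedge e$. Since $(a\rightarrow b)\wedge e\wedge\square a\le b\wedge e\le\square b$, we obtain
\[
\square(a\rightarrow b)\le(\square a\rightarrow\square b)\wedge e\le\square(\square a\rightarrow\square b).
\]
If $K$ is constantly $1$, then each of (KBel), (CoRe), (E4), (E5), (PNB) and (NNB) has antecedent $0$ or consequent $1$.
\end{proof}

For a Heyting algebra $A$ with DP, let $R(A)$ be the $L4$-model on $(\mathbf{2}\times A)^+$ given by $e=(0,1)$ and $\TRUE=\{b\mid b\ge(1,0)\}$. Let $LR$ be the set of formulas valid in all models $R(A)$.

\begin{theorem}\label{rival}
$LR$ is a maximal faithful extension of $L4$. It is decidable and of the form $L4+\varphi$. It contains \eqref{opt}, and every common extension of $LR$ and $L5$ contains $\square(x\vee\neg x)$.
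\end{theorem}

\begin{proof}
Let $\varphi$ express the following condition on $d,x,y$, in which $e$ abbreviates $\neg\neg\square d$. \emph{If $d$ is dense and $d\neq1$, then:}
\begin{enumerate}
\item[(i)] $x\wedge\neg e$ is $0$ or $\neg e$;
\item[(ii)] if $x\neq1$, then $x\le e\vee\neg e$ and $\square x=x\wedge e$;
\item[(iii)] $e\neq0$, and $e\le x\vee y$ implies $e\le x$ or $e\le y$.
\end{enumerate}
In $R(A)$, a dense element $d$ other than the top has the form $(1,a)$ with $a$ dense. Then $\neg\square d=(1,0)$ and $\neg\neg\square d=(0,1)$. So $\varphi$ is valid in $R(A)$. Also $\square\neg\square d=0$ for every dense $d$, so \eqref{opt} is valid. In an $L5$-model, $\Diamond\square a=\square a$. This proves the last sentence of the theorem.

Conversely, consider an $L4$-model with more than two elements in which $\varphi$ is valid. For $a\notin\{0,1\}$, the element $d=a\vee\neg a$ is dense, and $d\neq1$ by DP. Then $\neg e\in\TRUE$, and $\neg e$ is an atom by (i). By (iii) and DP, $e\vee\neg e\neq1$. By (ii), this is the greatest element below $1$. The interval $[0,e\vee\neg e]$ is the product of $[0,\neg e]\cong\mathbf{2}$ and $A=[0,e]$, and $A$ has DP by (iii). So, by (ii), the model is isomorphic to $R(A)$. The two-element model is a submodel of every $R(A)$. Hence $LR=L4+\varphi$ by Lemma \ref{extcompl}.

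If a formula fails in $R(A)$, then it fails in $R(D)$, where $D$ is the finite bounded sublattice of $A$ generated by the second coordinates of the values of its subformulas. This follows as in Lemma \ref{fmp}, and it shows that $LR$ is decidable. For any homomorphism $u\colon A\to\mathbf{2}$, the map $j(a)=(u(a),a)$ gives an embedding $j^+\colon A\to R(A)$. So $LR$ is faithful.

Let $\Lambda\supseteq LR$ be faithful. It remains to show that $R(A)$ is a $\Lambda$-model for every finite $A$ with DP. By Lemma \ref{crit}, $A^{++}$ embeds into a $\Lambda$-model, which we may write as $R(B)$. Consider the Heyting homomorphisms
\[
A\longrightarrow A^{++}\longrightarrow R(B)\stackrel{\pi}{\longrightarrow}B .
\]
The first sends $1$ to the top and fixes the other elements, and $\pi$ is the second projection, with $\pi(1^+)=1$. The filter $\pi^{-1}(1)$ has three elements. Each $a\neq1$ of $A$ generates a filter with at least four elements in $A^{++}$, so its image in $B$ is not $1$. Hence the composition is an embedding, and $R(A)$ is isomorphic to a submodel of $R(B)$.
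\end{proof}

\section{Systems with continuum many maximal extensions}

We first encode a machine in Heyting algebras with two marked elements. Afterwards we build models in which these elements are definable.

For $i=0,1$, let $X_i$ be the set of all $n$ such that the $n$-th partial recursive function has the value $i$ at $n$. No recursive set contains $X_1$ and avoids $X_0$, and $X_0$ is $\Sigma^0_1$-complete. Configurations of a two-counter machine are written as triples in $\mathbb{N}^3$, with the state in the first place. By Minsky's theorem \cite[Chapter 14]{min}, there is a deterministic two-counter machine with halting states $0$ and $1$ which, started in
\[
c_n:=(2,2^n,0),
\]
reaches $(i,0,0)$ iff $n\in X_i$, for $i=0,1$. We fix such a machine. Its steps are the instances, for $i,j\in\mathbb{N}$, of finitely many \emph{patterns}
\begin{equation}\label{pattern}
(k,\lambda,\mu)\mapsto(k^*,\lambda^*,\mu^*),
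\end{equation}
where $k,k^*$ are states, $\lambda,\lambda^*$ are among the expressions $0$, $i$, $i+1$, and $\mu,\mu^*$ are among the expressions $0$, $j$, $j+1$.

Call $S\subseteq\mathbb{N}^3$ \emph{admissible} if $(0,0,0)\notin S$, $(1,0,0)\in S$, and $c\in S\Leftrightarrow c^*\in S$ for every step $c\mapsto c^*$.

\begin{lemma}\label{adm}
Every admissible set contains $c_n$ for $n\in X_1$ and omits $c_n$ for $n\in X_0$. Some admissible set contains $c_n$ for all $n\notin X_0$. There are $2^{\aleph_0}$ admissible sets.
\end{lemma}

\begin{proof}
The first assertion is immediate. For the second, take the set of triples from which the machine does not reach $(0,0,0)$. So the admissible sets form a non-empty $\Pi^0_1$ class in Cantor space, and by the first assertion it has no recursive member. Isolated members of such classes are recursive (see \cite{js}). Hence the class is perfect.
\end{proof}

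\begin{definition}
For $S\subseteq\mathbb{N}^3$, the poset $G_S$ has the following points:
\begin{itemize}
\item ladder points $a^l_n$ for $l=1,2,3$ and $n\in\mathbb{N}$, all distinct except that $a^1_1=a^2_1=a^3_1$;
\item the elements of $S$, called cells;
\item a root $r$, which lies below all other points.
\end{itemize}
The remaining strict inequalities are
\[
a^l_n<a^l_j\ \text{ for }j\le n-2,\qquad (i_1,i_2,i_3)<a^l_j\ \text{ for }j\le i_l+2 .
\]
A marked algebra is a Heyting algebra with two distinguished elements $s_1,s_2$. The marked algebra $D_S$ is $\Up(G_S)$ with $s_1=\{a^1_0,a^3_0\}$ and $s_2=\{a^2_0,a^3_0\}$.
\end{definition}

We define some terms in the language of marked algebras. Let
\[
o_1=s_1\wedge\neg s_2,\qquad o_2=s_2\wedge\neg s_1,\qquad o_3=s_1\wedge s_2,\qquad A_l=\neg\bigvee_{k\neq l}o_k .
\]
Numbers will be coded by pairs, separately for each ladder $l$. For a pair $p=(x,y)$ used on ladder $l$, put
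\[
p'=\bigl(y,\ y\vee(A_l\wedge(y\rightarrow x))\bigr),\qquad\nu(p)=y\rightarrow x .
\]
The \emph{numerals} of ladder $l$ are $[0]_l=(\bot,o_l)''$ and $[i+1]_l=[i]_l'$. Let $b_l$ be the first component of $[0]_l$. Writing $p=(x_0,x_1)$ and $p''=(x_2,x_3)$, we define the conditions
\begin{align*}
\Num_l(p)&:\Leftrightarrow\ b_l\le x_0<x_1<x_2<x_3\le A_l,\\
\Cell(p_1,p_2,p_3)&:\Leftrightarrow\ \nu(p_1')\wedge\nu(p_2')\wedge\nu(p_3')\nleq\nu(p_1)\vee\nu(p_2)\vee\nu(p_3),
\end{align*}
where $p_l$ is used on ladder $l$. For $c=(i_1,i_2,i_3)$, let $C_c$ be the condition $\Cell([i_1]_1,[i_2]_2,[i_3]_3)$. It has no variables.

\begin{lemma}\label{ladder}
In $D_S$, the condition $\Num_l(p)$ holds iff $p$ is the value of a numeral of ladder $l$, and $C_c$ holds iff $c\in S$.
\end{lemma}

\begin{proof}
We have $o_l=\{a^l_0\}$. The root, the cells and the points $a^k_n$ with $n\neq1$ see $a^k_0$. Hence $A_l=\{a^l_n\mid n\in\mathbb{N}\}$. Fix $l$, omit the superscript, and put
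\[
I_n=\{a_j\mid j<n\},\qquad J_n=I_n\cup\{a_{n+1}\}.
\]
The set $I_{n+1}\rightarrow I_n$ consists of the points that do not see $a_n$, and its intersection with $A_l$ is $J_n$. So $(I_n,I_{n+1})'=(I_{n+1},I_{n+2})$. It follows that $[i]_l=(I_{i+2},I_{i+3})$, and this pair satisfies $\Num_l$.

For the converse, suppose that $x_0<x_1<x_2\le A_l$, where $(x_0,x_1)'=(x_1,x_2)$. Let $n$ be least with $a_n\notin x_0$. Since $x_0$ is an upper set, it is $I_n$ or $J_n$. We cannot have $I_{n+2}\subseteq x_1$: otherwise every point of $A_l\smallsetminus x_1$ would see $a_n\in x_1\smallsetminus x_0$, which would give $x_2=x_1$. But every upper subset of $A_l$ that properly contains $J_n$ contains $I_{n+2}$. So $x_0=I_n$. If $\Num_l(x_0,x_1)$ holds, then the same argument applies to $x_1<x_2<x_3$ and shows that $x_1=I_k$ for some $k$. As $I_n\subsetneq x_1$ and $I_{n+2}\nsubseteq x_1$, we get $k=n+1$. Finally, $b_l=I_2$ gives $n\ge2$.

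For $c=(i_1,i_2,i_3)$, the condition $C_c$ says that there is a point which, for each $l$, sees $a^l_{i_l+2}$ and does not see $a^l_{i_l+3}$. Neither a ladder point nor the root does so, and a cell does so iff it equals $c$.
\end{proof}

Take pairs of variables $p$ and $q$, used on ladders $2$ and $3$. With each pattern \eqref{pattern} associate the equivalence
\[
\Cell([k]_1,\widehat{\lambda},\widehat{\mu})\ \Leftrightarrow\ \Cell([k^*]_1,\widehat{\lambda^*},\widehat{\mu^*}).
\]
Here the hat replaces $0$, $i$, $i+1$ in the second place by $[0]_2$, $p$, $p'$, and it replaces $0$, $j$, $j+1$ in the third place by $[0]_3$, $q$, $q'$. Let $\Theta$ be the conjunction of the following conditions:
\begin{itemize}
\item $C_{(1,0,0)}$, and not $C_{(0,0,0)}$;
\item $\Num_2([0]_2)$ and $\Num_3([0]_3)$;
\item if $\Num_2(p)$ and $\Num_3(q)$, then $\Num_2(p')$, $\Num_3(q')$, and the equivalences associated with all patterns hold.
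\end{itemize}
A marked algebra \emph{satisfies} a condition if the condition holds for all values of its variables.

\begin{lemma}\label{theta}
If $S$ is admissible, then $D_S$ satisfies $\Theta$. If any marked algebra satisfies $\Theta$, then the set of all $c$ such that it satisfies $C_c$ is admissible.
\end{lemma}

\begin{proof}
The first assertion follows from Lemma \ref{ladder}. For the second, induction gives $\Num_2([i]_2)$ and $\Num_3([j]_3)$ for all $i,j$. Taking $p=[i]_2$ and $q=[j]_3$ in the equivalences gives $C_c\Leftrightarrow C_{c^*}$ for every step $c\mapsto c^*$.
\end{proof}

We now build the models. The 24 systems of Theorem \ref{main2} fall into two groups. Those of the \emph{first kind} are $L$, $L3$, $L4$ and the eight systems of belief with $n\in\{3,4\}$. Those of the \emph{second kind} are the other thirteen: $EL5^*$, $EL5^-$, $E4L5^-$, $E5L5^-$, and $ELn$, $E4Ln$, $E5Ln$ for $n=3,4,5$. The models of Lemma \ref{boxe} are models of all systems of the first kind, with $K$ omitted where it is not in the language. Every $EL5^*$-model is a model of all systems of the second kind, because (CoRe) follows from $K1=1$, and (E4) and (E5) are instances of (IntCo).

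\begin{definition}\label{models}
Let $S\subseteq\mathbb{N}^3$, and let $P$ be a finite rooted poset with a chosen maximal point $m$. We define a poset $W$, which is the disjoint union of an upper set $H\supseteq P$ and of $G_S$, and a model $\cM(P,S)$ on $\Up(W)$.

\smallskip\noindent
\textbf{First kind.} $H=P\cup\{t\}$, where $t$ is incomparable with all points of $P$. A point $w\in G_S$ sees $m$; it sees all of $P$ if $w\notin s_1$; and it sees $t$ if $w\notin s_2$. It sees no other points of $H$. The model is given by Lemma \ref{boxe}, with $e=P$ and $\TRUE=\{a\mid t\in a\}$.

\smallskip\noindent
\textbf{Second kind.} $H=P\cup\{t_1,t_2\}$, where $t_1,t_2$ are incomparable and lie below all of $P$. A point $w\in G_S$ sees $t_1$ and all of $P$, and it sees $t_2$ iff $w\notin s_1$. We take $\TRUE=\{a\mid m\in a\}$, the two-valued $\square$, and $Ka=\{w\mid E(w)\subseteq a\}$, where
\[
E(w)=\begin{cases}
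{\uparrow}w\cap\Max(P)&\text{if }w\in P,\\
P&\text{if }w=t_1,\\
{\uparrow}w\cap H&\text{if }w\in s_2\cup\{t_2\},\\
{\uparrow}w&\text{otherwise.}
\end{cases}
\]
\end{definition}

In both cases the order is transitive, because $s_1$ and $s_2$ are upper sets of $G_S$. The point $r$ is the root of $W$, so $\Up(W)$ has DP. Every point sees a maximal point, so an upper set is dense iff it contains $\Max(W)$. In the second case, $w\le u$ implies $E(u)\subseteq E(w)$, so $Ka$ is an upper set. Moreover, $\varnothing\neq E(w)\subseteq{\uparrow}w$, which gives \eqref{iel}. Thus $\cM(P,S)$ is a model of every system of the respective kind.

\begin{lemma}\label{retract}
Fix a kind and a set $S$. An extension which is valid in $\cM(P,S)$ for every $P$ is faithful.
\end{lemma}

\begin{proof}
Let $h\colon W\to P$ be the identity on $P$. For the first kind, send $s_1\cup\{t\}$ to $m$ and the remaining points to the root of $P$. For the second kind, send all points outside $P$ to the root of $P$. The points that we sent to the root see all of $P$. For the first kind, the points of $s_1\cup\{t\}$ see only points of $s_1\cup\{t,m\}$. So $h$ is a surjective p-morphism, and Lemma \ref{crit} applies.
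\end{proof}

Take new variables $z,z_0,\dots,z_{10}$, and put
\[
\rho=\bigvee_{i=0}^{10}\Bigl(z_i\rightarrow\Bigl(z\vee\bigl(z\rightarrow\bigvee_{j\neq i}z_j\bigr)\Bigr)\Bigr),\qquad
\delta=\bigwedge_{i=0}^{10}(z_i\vee\neg z_i).
\]
The formula $\rho$ is a classical tautology, but it is not a theorem of IPC. To refute it, put eleven two-element chains above a root, and make $z_i$ true exactly on the $i$-th chain and $z$ exactly at the maximal points.

We define formulas $\eta,\sigma_1,\sigma_2$. For the first kind,
\[
\eta=\neg\square\delta\vee\square\neg\neg\square\delta,\qquad\sigma_1=\eta\rightarrow\delta,\qquad\sigma_2=\neg\neg\square\delta .
\]
For the second kind,
\[
\eta=KK\delta\vee(KK\delta\rightarrow K\delta),\qquad\sigma_1=(KK\delta\rightarrow K\delta)\rightarrow K\delta,\qquad\sigma_2=K\eta .
\]
The next lemma is the central step. It says that these formulas behave like constants as soon as $\rho$ is refuted.

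\begin{lemma}\label{recover}
Let $v$ be any assignment in $\cM(P,S)$ with $v(\rho)\neq1$. Then
\[
v(\eta)=H,\qquad v(\eta\vee\sigma_1)=H\cup s_1,\qquad v(\eta\vee\sigma_2)=H\cup s_2 .
\]
\end{lemma}

\begin{proof}
Put $d=v(\delta)$. This set contains $\Max(W)$. We first show that it does not contain the root of $P$.

Since the $i$-th disjunct of $\rho$ fails at $r$, there are points $u_i\le u_i'$ in $v(z_i)$ such that $u_i\notin v(z)$, $u_i'\in v(z)$, and neither lies in any $v(z_j)$ with $j\neq i$. These two points are distinct and the cells form an antichain. So one of them, say $w_i$, is not a cell. The eleven points $w_i$ are pairwise incomparable. The points of $W\smallsetminus P$ other than cells are covered by nine chains: the points of even index and those of odd index on each ladder, the root, and at most two points of $H\smallsetminus P$. Hence two points $w_i\neq w_j$ lie in $P$. As $w_i\in v(z_i)$ and $w_j\notin v(z_i)$, the root of $P$ is not in $v(z_i\vee\neg z_i)$, and so not in $d$.

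\emph{First kind.} We have $\square d=d\cap P\supseteq\Max(P)$. Every point except $t$ sees a point of $\Max(P)$, so $\neg\square d=\{t\}$. Hence $v(\sigma_2)=\neg\neg\square d=P\cup s_2$ and $\square\neg\neg\square d=P$. This gives $v(\eta)=H$. A point $w\in G_S$ lies in $v(\sigma_1)$ iff ${\uparrow}w\cap H\subseteq d$. This holds for $w\in s_1$, since $m,t\in d$. It fails for $w\notin s_1$, since such a point sees the root of $P$.

\emph{Second kind.} For $w\in P$ we have $E(w)\subseteq d$, and for $w\notin P$ we have $P\subseteq E(w)$. So $Kd=P$. Next, $KP=P\cup\{t_1\}$, because $t_2\in E(t_2)$ and $t_1\in E(w)$ for all $w\in G_S$. Thus $KP\rightarrow P$ is the set of points that do not see $t_1$, which is $P\cup\{t_2\}$. This gives $v(\eta)=H$. The value of $\sigma_1$ is the set of points that do not see $t_2$, which is $P\cup\{t_1\}\cup s_1$. Finally, $v(\sigma_2)=KH=H\cup s_2$.
\end{proof}

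Fix a system $\cL$ of either kind. For an assignment $v$ in an arbitrary $\cL$-model, the interval $[v(\eta),1]$ is a Heyting algebra with the inherited $\wedge,\vee,\rightarrow$ and with bottom $v(\eta)$. We mark the elements $v(\eta\vee\sigma_1)$ and $v(\eta\vee\sigma_2)$ and call the resulting marked algebra $D^v$. It depends only on the values of the variables of $\rho$. In the situation of Lemma \ref{recover}, the map $a\mapsto a\smallsetminus H$ is an order isomorphism from $D^v$ onto $D_S$ which preserves the marked elements. Hence it is an isomorphism of marked algebras.

Let $\theta$ be a condition on marked algebras whose variables do not occur in $\rho$. In the terms of $\theta$, simultaneously replace $\bot$ by $\eta$, each $s_i$ by $\eta\vee\sigma_i$, and each variable $x$ by $\eta\vee x$. Here a term $\neg\psi$ is read as $\psi\rightarrow\bot$. Let $\theta^\sharp$ be the formula that expresses the resulting condition, and put
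\[
\alpha[\theta]:=\neg\neg(\square\rho\vee\theta^\sharp).
\]
The double negation does not affect truth. It allows us to use the formula as an axiom.

\begin{lemma}\label{transfer}
\noindent
\begin{enumerate}
\item[(a)] $\alpha[\theta]$ is valid in an $\cL$-model iff $D^v$ satisfies $\theta$ for every assignment $v$ with $v(\rho)\neq1$.
\item[(b)] If $D_S$ satisfies $\theta$, then $\square\alpha[\theta]$ is valid in $\cM(P,S)$ for every $P$.
\item[(c)] An extension which contains both $\alpha[C_c]$ and $\alpha[\text{not }C_c]$ contains $\square\rho$, and so is not weakly faithful.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The formula $\alpha[\theta]$ is true under $v$ iff $v(\rho)=1$ or $\theta$ holds in $D^v$ for the values $v(\eta\vee x)$ of its variables $x$. By changing the $v(x)$ we obtain all tuples of elements of $D^v$, without changing $D^v$ or $v(\rho)$.

(b) We have to show that $v(\square\rho\vee\theta^\sharp)$ is dense for every $v$. If $v(\rho)=1$, then $v(\square\rho)=1$. Otherwise $D^v\cong D_S$, so $\theta^\sharp$ is true under $v$. For the second kind, $\square$ is two-valued, and therefore $v(\theta^\sharp)=1$. For the first kind, we have $t\in v(\theta^\sharp)$. Since $\rho$ is a classical tautology, $v(\square\rho)=v(\rho)\cap P$ contains $\Max(P)$. As $\Max(W)=\Max(P)\cup\{t\}$, the join is dense.

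(c) Under any assignment, one of $C_c^\sharp$ and $(\text{not }C_c)^\sharp$ is false. So $\square\rho$ is valid in every model of the extension, and Lemma \ref{extcompl} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
Put $\Lambda_0=\cL\oplus\alpha[\Theta]$. For admissible $S$, put
\[
\Lambda_S=\Lambda_0\oplus\bigl(\{\alpha[C_c]\mid c\in S\}\cup\{\alpha[\text{not }C_c]\mid c\notin S\}\bigr).
\]
By Lemmas \ref{ladder}, \ref{theta} and \ref{transfer}(b), $\Lambda_S$ is valid in every $\cM(P,S)$. By Lemma \ref{retract}, it is faithful. Hence $\Lambda_0$ is faithful too.

In any $\Lambda_0$-model, $D^v$ satisfies $\Theta$ whenever $v(\rho)\neq1$, by Lemma \ref{transfer}(a). By Lemmas \ref{theta} and \ref{adm}, it then satisfies $C_{c_n}$ for $n\in X_1$ and its negation for $n\in X_0$. Lemmas \ref{transfer}(a) and \ref{extcompl} now give
\begin{equation}\label{sep}
n\in X_1\ \Rightarrow\ \alpha[C_{c_n}]\in\Lambda_0,\qquad
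n\in X_0\ \Rightarrow\ \alpha[\text{not }C_{c_n}]\in\Lambda_0 .
\end{equation}

(a) There are $2^{\aleph_0}$ admissible sets. If $S\neq S'$, then no weakly faithful extension contains both $\Lambda_S$ and $\Lambda_{S'}$, by Lemma \ref{transfer}(c). Each $\Lambda_S$ lies in a maximal faithful extension and in a maximal weakly faithful one. So there are at least $2^{\aleph_0}$ of each. There are no more, since the language is countable.

(b) Both sets are $\Pi^0_1$, by the observation after Lemma \ref{crit}. Consider
\[
\cL\oplus(\alpha[\Theta]\wedge\alpha[C_{c_n}])=\Lambda_0\oplus\alpha[C_{c_n}].
\]
If $n\in X_0$, this extension is not weakly faithful, by \eqref{sep} and Lemma \ref{transfer}(c). If $n\notin X_0$, then $c_n$ belongs to an admissible set $S$ by Lemma \ref{adm}. The extension is then contained in $\Lambda_S$, and so it is faithful. This reduces the complement of $X_0$ to both problems.

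(c) Take $\alpha=\alpha[\Theta]$, and let $\Lambda\supseteq\Lambda_0$ be weakly faithful. By \eqref{sep} and Lemma \ref{transfer}(c), the set $\{n\mid\alpha[C_{c_n}]\in\Lambda\}$ contains $X_1$ and avoids $X_0$. So $\Lambda$ is undecidable. Suppose that $\Lambda$ is maximal faithful and recursively enumerable. Then $\varphi\notin\Lambda$ iff $\Lambda+\varphi$ is not faithful, and the latter condition is recursively enumerable. So $\Lambda$ is decidable, a contradiction. The same argument applies to maximal weakly faithful extensions.
\end{proof}

\section{Final remarks}

We have determined the number of maximal faithful extensions of every system of \cite{rpk}. It is $1$, $2$, $4$ or $2^{\aleph_0}$, and it is finite exactly when one can decide whether a new axiom preserves the embedding of IPC. Two boundaries in the hierarchy stand out. Among the logics of proof, the single axiom (A5) reduces the number from $2^{\aleph_0}$ to $1$. Among the logics of knowledge, neither the introspection axioms (E4) and (E5) nor co-reflection (IntCo) reduce it, whereas (PNB) and (NNB) leave two maximal readings of $K\varphi$: that $\varphi$ is proved, and that $\neg\neg\varphi$ is proved.

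The premises in \eqref{emb} are essential for the maximality of $L5$. The Lindenbaum algebra of IPC has DP and therefore carries an $L5$-model. The formulas valid in that model form a weakly faithful extension. It contains
\[
\square(\neg x\rightarrow(y\vee z))\rightarrow\square((\neg x\rightarrow y)\vee(\neg x\rightarrow z)),
\]
because the corresponding rule is admissible in IPC \cite{har}. The rule is not derivable, so the formula is not a theorem of $L5$. Thus $L5$ is not maximal among the weakly faithful extensions. Theorem \ref{main2} covers both notions of faithfulness, but we have not counted the maximal weakly faithful extensions of the other five systems.

Finally, the results clarify the role of the BHK argument for (A5) in \cite{rpk}. Once (A5) is accepted, \eqref{emb} permits no further principle of proof. The choice of (A5) over a principle such as \eqref{opt}, however, cannot be based on \eqref{emb}, even together with maximality, decidability and finite axiomatizability.

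\end{document}
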